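# The Expected Last Iterate of Gaussian-Smoothed Monte Carlo CFR⁺ Converges to Equilibrium Without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The current strategy of Monte Carlo counterfactual regret minimization (MCCFR) can stay exploitable however long the solver runs, and recent work lowers this noise floor by regularization. The floor is measured against an opponent who knows the solver's random draws. We study an opponent who knows the algorithm and the iteration number $T$ but not the draws, and who therefore faces the *expected last iterate*.

Our results need Gaussian noise, of any positive variance, in the regret updates. Pure CFR with noisy payoffs qualifies as it stands. External and outcome sampling qualify once the visited regrets are dithered. For these samplers, with regret matching plus (RM⁺) and simultaneous updates, the expected last iterate has NashConv $O(T^{-1/12+\varepsilon})$ in every finite two-player zero-sum game with perfect recall. No regularizer, prediction or averaging is used. In general-sum games with any number of players, the law of play at iteration $T$ is a coarse correlated equilibrium up to the same error.

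For smoothed Pure CFR with plain regret matching and random initial regrets, we obtain $O(T^{-1/2}\log^{3/2}T)$ in zero-sum games whose equilibrium set is cut out of the strategy polytope by linear equations. These include generic matrix games and Kuhn poker. All constants depend on the game and the noise.

## 1 Introduction

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) and its sampled form MCCFR (Lanctot et al., 2009) guarantee that the time average of their strategies approaches equilibrium. Some of the strongest systems built on them nevertheless act with the final strategy. Pluribus does so in its poker search (Brown & Sandholm, 2019), and so does the Diplomacy agent of Gray et al. (2021). The justification offered is that a sampled final iterate is too unpredictable to exploit. We know of no proof of this.

Measurements of the last iterate point the other way. Anonymous (2026) finds that the last iterates of the regret-matching family stall at a noise floor under sampling, and lowers the floor by regularizing toward a window average. The accompanying theorem treats a $2\times2$ game with a fixed, strong anchor. It bounds the distance to a regularized fixed point, and leaves open whether a solver can safely act with its current strategy in a game tree.

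These two views concern different opponents. The noise floor is $\mathbb E\,\mathrm{expl}(\sigma^T)$, the expected NashConv of the iterate $\sigma^T$. Here the best response is chosen after the run has been revealed. An opponent who cannot see the run must best-respond to the mixture over runs, and the relevant quantity is $\mathrm{expl}(\mathbb E\sigma^T)$.

Regret bounds do not control the second quantity either. For RM⁺ they certify a window of $W$ iterations ending at $T$ to accuracy $O(\sqrt T/W)$, which says nothing unless $W\gg\sqrt T$. If independent runs cycle in phase, their mean cycles too. We prove that a small Gaussian component in the updates rules this out.

Our contributions are:

1. For RM⁺ with any *smooth sampler* (Definition 4.1), we prove that the law of play at every iteration $T$ is an $O(T^{-1/12+\varepsilon})$-coarse correlated equilibrium, in every finite game with perfect recall. In two-player zero-sum games this bounds $\mathrm{expl}(\mathbb E\sigma^T)$ (Theorem 4.2).
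2. For smoothed Pure CFR with plain regret matching and a random start, we prove the rate $O(T^{-1/2}\log^{3/2}T)$ in zero-sum games that satisfy an affine condition on the equilibrium set (Theorem 4.3). Up to logarithms, this is the standard rate of the time average.
3. We show that, with noisy payoffs and a unique fully mixed equilibrium, the individual runs of these same algorithms fail to converge (Proposition 5.1). The two notions of exploitability therefore separate.

## 2 Related Work

**Last-iterate convergence.** With exact feedback, the last iterate of a regret-matching method can be made to converge by reward transformation (Meng et al., 2025) or by suitable prediction (Cai et al., 2025; Nguyen et al., 2026). Under sampling, Masaka et al. (2025) and Anonymous (2026) use perturbation toward an anchor. Specially designed learners attain $\tilde O(T^{-1/4})$ with bandit feedback (Fiegel et al., 2026), and $\tilde O(T^{-1/2})$ when the opponent's actions are also observed (Hait et al., 2026). These works change the dynamics so that each run approaches equilibrium. Our conclusion is weaker, but it holds for the unregularized regret-matching rule, and Theorem 4.2 needs no zero-sum structure. Muthukumar et al. (2020) show that sampled actions prevent pathwise convergence for a broad class of no-regret rules in $2\times2$ games. Proposition 5.1 is in the same spirit.

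**Randomized outputs.** Playing a secretly and uniformly chosen iteration reproduces the time average in expectation, a fact used by ReBeL (Brown et al., 2020). In our results the iteration is fixed and public. The idea that the solver's own randomness protects its final iterate comes from the systems of Brown & Sandholm (2019) and Gray et al. (2021). Engel & Piliouras (2023) study invariant measures of a stochastic replicator equation. Stationarity arguments do not apply directly here, because the regrets keep growing.

**Techniques.** Bounding a time derivative through a scaling symmetry goes back to Bénilan & Crandall (1981) for homogeneous evolution equations. Our scaling identity is a likelihood-ratio derivative (Glynn, 1990). Constantin et al. (2008) study how diffusion interacts with a fast incompressible flow, and Mertikopoulos et al. (2018) use volume preservation for continuous-time learning in games. Our entropy argument uses an exact discrete-time counterpart of that property. The resampling argument in Lemma A.5 follows the principle that a function with few pivotal inputs is weakly correlated with their sum (Benjamini et al., 1999).

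## 3 Preliminaries

**Extensive-form games.** Games are finite and have perfect recall. Chance probabilities are positive, and each information set $I$ has at least two actions. We index $\mathbb R^d$ by the pairs $j=(I,a)$. A profile $\sigma$ has *realization weights* $x^\sigma(I,a)=\pi_i^\sigma(I)\sigma_I(a)$, where $\pi_i^\sigma(I)$ is the acting player's own reach probability.

Let $r(\sigma)(I,a)$ be the counterfactual value of $a$ at $I$ minus the counterfactual value of $\sigma_I$. We use two standard identities (Zinkevich et al., 2007; Farina et al., 2019):

$$\langle\sigma_I,r_I(\sigma)\rangle=0,\qquad u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)=\sum_{j\text{ of player }i}x^{\sigma'}_j\,r_j(\sigma).\tag{1}$$

In a two-player zero-sum game, NashConv is $\mathrm{expl}(\sigma)=\sum_i\max_{\sigma_i'}u_i(\sigma_i',\sigma_{-i})$.

**Random profiles.** For a random profile $\sigma$, put

$$\mathrm{gap}_i(\sigma)=\max_{\sigma_i'}\ \mathbb E\big[u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)\big]\ \le\ \sum_j\big[\mathbb E\,r_j(\sigma)\big]^+.\tag{2}$$

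The inequality follows from (1). If every $\mathrm{gap}_i$ is at most $\varepsilon$, then the law of a pure profile drawn from $\sigma$ is an $\varepsilon$-coarse correlated equilibrium.

We write $\mathbb E\sigma$ for a profile with realization weights $\mathbb E x^\sigma$. In a two-player zero-sum game, $\mathrm{expl}(\mathbb E\sigma)=\mathrm{gap}_1(\sigma)+\mathrm{gap}_2(\sigma)$.

**Sampled regret matching.** A regret vector $\theta\in\mathbb R^d$ defines the profile $\sigma(\theta)_I=\theta_I^+/\|\theta_I^+\|_1$, taken to be uniform when $\theta_I^+=0$. MCCFR adds an unbiased estimate of $r(\sigma(\theta))$ to $\theta$. Plain regret matching (RM) keeps the sum, and RM⁺ (Tammelin, 2014) keeps its positive part.

*External sampling* (ES) samples chance and the other players. *Outcome sampling* (OS) samples one trajectory, with a fixed positive exploration rate for the traverser.

*Pure sampling*, the estimator of Pure CFR (Gibson, 2014), draws an action $\omega_I\sim\sigma_I$ at every information set and an outcome at every chance node. Each player's traversal branches at that player's nodes and follows $\omega$ elsewhere. The value of a node in $I$ is the value of its child $\omega_I$. The increment at a visited pair $(I,a)$ is the value of child $a$ minus the value of child $\omega_I$, and all other increments are zero. In a normal-form game, RM with pure sampling is the unconditional regret matching of Hart & Mas-Colell (2000).

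## 4 Method

**Smooth samplers.** We require the increment to carry Gaussian noise on a subspace that contains the increment itself.

**Definition 4.1.** A *smooth sampler* has a finite set $\Omega$ of labels. Each label $\omega$ has a fixed covariance matrix $\Sigma_\omega$ with range $V_\omega\subseteq\mathbb R^d$. At profile $\sigma$, the sampler draws $\omega$ with probability $p_\omega(\sigma)$ and returns $g\sim\mathcal N(m_\omega(\sigma),\Sigma_\omega)$. The maps $p_\omega$ and $m_\omega$ are Lipschitz, and

$$m_\omega(\sigma)\in V_\omega,\qquad\sum_\omega p_\omega(\sigma)\,m_\omega(\sigma)=r(\sigma).$$

The following samplers are smooth for every $\tau>0$ (§B.1). Each visits the same nodes as its noise-free version.

- **(S1) Noisy payoffs.** Pure sampling, where each traversal reads each terminal payoff with an independent $\mathcal N(0,\tau^2)$ error.
- **(S2) Random weights.** Pure sampling with exact payoffs, where the whole increment is multiplied by one $\mathcal N(1,\tau^2)$ number.
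- **(S3) Dithered regrets.** ES or OS, with an independent $\mathcal N(0,\tau^2)$ term added to each regret increment at the traverser's visited information sets.

> **Algorithm 1: MCCFR with last-iterate output**
>
> **Input:** a smooth sampler, initial regrets $\theta_0$, a number of iterations $T$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $(\omega_t,g_t)$ from the sampler at $\sigma^t=\sigma(\theta_t)$, for all players simultaneously.
> 2. Set $\theta_{t+1}=[\theta_t+g_t]^+$ for RM⁺, or $\theta_{t+1}=\theta_t+g_t$ for RM.
>
> **Output:** $\sigma^T=\sigma(\theta_T)$.

**Convergence of the expected last iterate.**

**Theorem 4.2 (All games).** *Fix a finite game with perfect recall, a smooth sampler and $\varepsilon>0$. Run Algorithm 1 with RM⁺ and $\theta_0=0$. There is a constant $C$, depending on these data, such that*

$$\mathrm{gap}_i(\sigma^T)\le C\,T^{-1/12+\varepsilon}\qquad\text{for every player }i\text{ and every }T\ge1.$$

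*In a two-player zero-sum game it follows that $\mathrm{expl}(\mathbb E\sigma^T)\le2C\,T^{-1/12+\varepsilon}$.*

The faster rate needs one condition on the game, stated in realization weights.

**(A-aff)** Every strategy pair in the affine hull of the equilibrium set is an equilibrium.

The condition holds when the equilibrium is unique, and hence for almost every matrix game. It also holds when some equilibrium is fully mixed, and in Kuhn poker (§B.1).

**Theorem 4.3 (The rate of the time average).** *Fix a finite two-player zero-sum game with perfect recall that satisfies (A-aff). Run Algorithm 1 with RM, sampler (S1) or (S2) with $\tau\in(0,1]$, and independent $\mathrm{Exp}(1)$ initial regrets. There is a constant $C$, depending only on the game, such that*

$$\mathrm{expl}(\mathbb E\sigma^T)\le C\,\tau^{-4}\,\frac{\log^{3/2}T}{\sqrt T}\qquad\text{for every }T\ge2.$$

The noise does not amount to choosing a random iteration. Under (S2), the total weight after $T$ iterations has standard deviation $\tau\sqrt T$. With $\tau=T^{-1/10}$ this is $o(\sqrt T)$, shorter than any window that the regret bound certifies. The bound of Theorem 4.3 still tends to zero.

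**Why it holds.** Regret matching has no step size, and this gives it two exact symmetries. First, $\theta_t$ is a time-homogeneous Markov chain, so an extra iteration at the end is equivalent to an extra iteration at any earlier time. Second, scaling all increments scales $\theta_t$ and leaves the strategies unchanged. For a zero start, the two symmetries combine into the identity

$$n\,\mathbb E[\theta_{n,j}-\theta_{n-1,j}]=\mathbb E\,\theta_{n,j}+\sum_{t<n}\mathbb E[(1-s_t)F_t].$$

Here $F_t$ is the effect of the increment $g_t$ on the expected final regret. The weight $s_t$ is defined in (4) and satisfies $\mathbb E[(1-s_t)g_t\mid\theta_t,\omega_t]=0$.

The left side is at least $n$ times the expected regret of the last iterate, and $\mathbb E\theta_{n,j}=O(\sqrt n)$. The sum would vanish if $F_t$ were linear in $g_t$, whereas Cauchy–Schwarz only bounds it by $O(n)$. The proofs supply the missing cancellation. For RM⁺, it comes from showing that the endpoint of a short block of iterations reveals little about the block's sum of $1-s_t$. For RM, it comes from an entropy that increases at every iteration but grows only logarithmically.

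## 5 The Noise Floor

The theorems hold in games where individual runs do not converge.

**Proposition 5.1.** *Consider a two-player zero-sum game with at least one information set and a unique equilibrium, which is fully mixed. Use sampler (S1). Then the run of Theorem 4.3 has $\liminf_T\mathbb E\,\mathrm{expl}(\sigma^T)>0$, and the run of Theorem 4.2 has $\limsup_T\mathrm{expl}(\sigma^T)>0$ almost surely.*

The proof is in §B.2. For RM in these games, $\mathbb E\,\mathrm{expl}(\sigma^T)$ stays above a constant while $\mathrm{expl}(\mathbb E\sigma^T)=\tilde O(T^{-1/2})$. Asymptotically, the entire floor is the value to the opponent of knowing the random draws.

The theorems also give a way to compute an explicit equilibrium from last iterates alone. Average the realization weights of the last iterates of $k$ independent runs. NashConv is Lipschitz in these weights, so the result has expected NashConv at most $\mathrm{expl}(\mathbb E\sigma^T)+C/\sqrt k$.

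## 6 Conclusion

With a smooth sampler, the current strategy of unregularized Monte Carlo CFR⁺ becomes unexploitable in every two-player zero-sum game, provided the opponent's strategy is independent of the run. This is the situation of a solver that is run privately and used once. An opponent who plays many hands against one fixed iterate may learn it, and our guarantee does not cover that case.

The Gaussian component is essential to our proofs. We do not treat noise-free pure sampling, or ES and OS without dither. We also do not treat alternating updates or linear weights, so the systems cited in §1 are not literally covered. Our constants may be large in the size of the game, and we do not claim that the exponent $1/12$ is sharp.

## A Proofs of Theorems 4.2 and 4.3

### A.1 Setting and notation

Constants $C,c>0$ may change from line to line. They depend on the game, the sampler and any exponents $q,\varepsilon$ in use. In §A.5 they do not depend on $\tau\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for $L^q$ norms.

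Let $P$ be the transition operator of the chain $\theta_t$. For a 1-Lipschitz function $f$, put $h_k=P^kf$. Then $t\mapsto h_{n-t}(\theta_t)$ is the Doob martingale of $f(\theta_n)$. Since $|\theta_{t+1}-\theta_t|\le|g_t|$,

$$\sup_\theta|h_{k+1}(\theta)-h_k(\theta)|\le\sup_\theta|Pf(\theta)-f(\theta)|\le C.\tag{3}$$

With $\dagger$ denoting the pseudoinverse, the *scaling score* of iteration $t$ is

$$s_t=\big\langle g_t-m_{\omega_t}(\sigma^t),\,\Sigma_{\omega_t}^\dagger g_t\big\rangle-\dim V_{\omega_t}.\tag{4}$$

Its conditional moments of every order are bounded. In coordinates where $V_\omega=\mathbb R^k$ and $\Sigma_\omega$ is the identity, we have $g=m+\xi$ and $s=\langle m,\xi\rangle+|\xi|^2-k$, with $\xi$ standard normal. Given the past and $\omega_t$, therefore,

$$\mathbb E\,s_t=0,\qquad\mathbb E[(1-s_t)g_t]=0.\tag{5}$$

### A.2 Two common lemmas

Both lemmas apply to the runs of both theorems.

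**Lemma A.1 (Size of the regrets).** *We have $\mathbb E|\theta_n^+|^2\le C(n+1)$. For $n\ge2$, $\Pr\big(|\theta_n^+|>C\sqrt{n\log n}\big)\le n^{-2}$. For (S1) and (S2), the constants are uniform in $\tau\le1$.*

*Proof.* Both update rules give $|\theta_{t+1}^+|^2\le|\theta_t^+|^2+2\langle\theta_t^+,g_t\rangle+|g_t|^2$. The middle term has conditional mean zero by (1), which proves the first claim.

For the second, put $b_t=(n+|\theta_t^+|^2)^{1/2}$. Concavity of the square root gives

$$b_{t+1}-b_t\le\frac{\langle\theta_t^+,g_t\rangle}{b_t}+\frac{|g_t|^2}{2\sqrt n}.$$

The first terms are conditionally sub-Gaussian martingale differences. The variables $|g_t|^2$ and $|\theta_0|$ have bounded conditional exponential moments. Sum over $t<n$ and apply Chernoff bounds. ∎

**Lemma A.2 (Scaling identity).** *Let $f$ be continuously differentiable with bounded gradient. Then*

$$\mathbb E\langle\theta_n,\nabla f(\theta_n)\rangle=\mathbb E\Big[f(\theta_n)\Big(s_{\rm in}+\sum_{t<n}s_t\Big)\Big],$$

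*where $s_{\rm in}=0$ for the zero start and $s_{\rm in}=\sum_j(\theta_{0,j}-1)$ for the exponential start.*

*Proof.* Multiply $\theta_0,g_0,\dots,g_{n-1}$ by $\lambda>0$. This multiplies every $\theta_t$ by $\lambda$ and leaves every $\sigma^t$ unchanged.

The density of the scaled path therefore has the same factors $p_{\omega_t}(\sigma^t)$ as the original. Each Gaussian factor $\varphi(g_t)$ on $V_{\omega_t}$ becomes $\lambda^{-\dim V_{\omega_t}}\varphi(g_t/\lambda)$, whose logarithmic derivative at $\lambda=1$ is $s_t$. The initial density contributes $s_{\rm in}$ in the same way.

Now differentiate $\mathbb Ef(\lambda\theta_n)$ at $\lambda=1$. The Gaussian and exponential tails justify differentiation under the integral. ∎

### A.3 Four lemmas for RM⁺

In this subsection and the next, the run is that of Theorem 4.2.

**Lemma A.3 (Total movement).** *For $n\ge2$, $\sum_{t<n}\mathbb E|\sigma^{t+1}-\sigma^t|\le C\sqrt n\log n$.*

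*Proof.* Fix $I$ and put $N_t=|\theta_{t,I}|$. Let $\iota_t$ be the indicator that $V_{\omega_t}$ has a nonzero projection on the coordinates of $I$. If $\iota_t=0$, then $\theta_I$ does not move. Hence

$$|\sigma_I^{t+1}-\sigma_I^t|\le C\iota_t\min\Big(1,\frac{|g_t|}{N_t}\Big)\le C\iota_t\,\frac{1+|g_t|}{1+N_t}.$$

It suffices to bound $\sum_{t<n}\mathbb E[\iota_t/(1+N_t)]$.

Let $\Psi(y)=(1+|y|)\log(1+|y|)-|y|$. Its gradient is a nonnegative multiple of $y$, and its Hessian has eigenvalues at least $1/(1+|y|)$. Coordinatewise, $\theta_{t+1}-\theta_t\ge g_t$, with equality wherever $g_t$ is positive. Taylor's formula gives

$$\Psi(\theta_{t+1,I})-\Psi(\theta_{t,I})\ge\langle\nabla\Psi(\theta_{t,I}),g_{t,I}\rangle+\frac{|g_{t,I}^+|^2}{2(1+N_t)(1+|g_t|)}.$$

The first term has conditional mean zero by (1). Given a label with $\iota_t=1$, some coordinate of $g_{t,I}$ is a nondegenerate Gaussian. By compactness of the set of profiles, the second term then has conditional mean at least $c/(1+N_t)$. Therefore

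$$c\sum_{t<n}\mathbb E\frac{\iota_t}{1+N_t}\le\mathbb E\Psi(\theta_{n,I})\le C\sqrt n\log n.$$

The last step uses Lemma A.1 and $\log(1+N)\le\log(1+\sqrt n)+N/\sqrt n$. ∎

**Lemma A.4 (One more iteration).** *If $|\phi|\le1$ and $n\ge2$, then $|\mathbb E\phi(\theta_{n+1})-\mathbb E\phi(\theta_n)|\le C\log n/\sqrt n$.*

*Proof. Step 1 (overlap).* Let $a(\theta)$ be the expected movement of the profile in one step from $\theta$. We claim that if $a(\theta)$ is below a small constant, then $P(\theta,\cdot)$ and $P^2(\theta,\cdot)$ dominate a common measure of mass $c$.

For each label, fix a relatively open ball $\mathcal U_\omega\subseteq V_\omega$ on which every coordinate has constant sign (positive, negative or zero). For $g,g'\in\mathcal U_\omega$ and $\theta\ge0$,

$$[[\theta+g]^++g']^+=[\theta+g+g']^+.$$

Choose $\omega$ with $p_\omega(\sigma(\theta))\ge1/|\Omega|$. With probability at least $c$, the first step has label $\omega$ and increment $g\in\mathcal U_\omega$. If $a(\theta)$ is small enough, Markov's inequality shows that with probability at least $c/2$ this happens and $p_\omega\ge1/(2|\Omega|)$ afterwards.

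Let $\kappa_g$ be the image of the uniform law on $g+\mathcal U_\omega$ under $v\mapsto[\theta+v]^+$. Gaussian densities on $V_\omega$ are bounded below on bounded sets. So, given such a first step, the law after the second step dominates $c\kappa_g$. For the same reason, $P(\theta,\cdot)\ge c\kappa_g$ for every $g\in\mathcal U_\omega$. Averaging over $g$ proves the claim.

*Step 2 (martingale variance).* If two real laws dominate a common measure of mass $c$, their means differ by at most $c^{-1/2}$ times the sum of their standard deviations. Apply this to $\psi=P^{n-1-t}\phi$, and use the trivial bound when $a(\theta_t)$ is not small. For every $t<n$,

$$|\mathbb E\phi(\theta_{n+1})-\mathbb E\phi(\theta_n)|\le C\,\mathbb E\Big[\mathrm{sd}\big(\psi(\theta_{t+1})\mid\theta_t\big)+\mathrm{sd}\big(\psi(\theta_{t+2})\mid\theta_t\big)+a(\theta_t)\Big].$$

The two variances are those of a one-step increment of the Doob martingale of $\phi(\theta_n)$ and a two-step increment of that of $\phi(\theta_{n+1})$. Their expectations sum over $t$ to at most $3$. Average over $t<n$, and apply Cauchy–Schwarz and Lemma A.3. ∎

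The next lemma gives the cancellation when the sampling profile is held fixed.

**Lemma A.5 (Frozen block).** *Fix $\theta\ge0$, a profile $\sigma$ and a power of two $B$. Mark a rate-one Poisson process on $(0,B]$ with independent draws from the sampler at $\sigma$. Let $Y$ be the result of applying their RM⁺ updates to $\theta$ in order. Let $Z=\sum(1-s)-B$, where the sum runs over the points and the scores are computed at $\sigma$. For every $\varepsilon>0$,*

$$\|\mathbb E[Z\mid Y]\|_2\le CB^\varepsilon,$$

*uniformly in $\theta$ and $\sigma$.*

*Proof.* For an interval $Q$, let $S_Q$ be the sum of its increments. Put $Z_Q=\sum_{\text{points in }Q}(1-s)-|Q|$ and $W_Q=\mathbb E[Z_Q\mid S_Q]$.

*Step 1 (no clipping).* We show that $\|W_Q\|_q\le C$ for every finite $q$, whatever the length of $Q$.

The points with different labels form independent processes. By Jensen's inequality, it suffices to bound the conditional expectation of one label's part of $Z_Q$ given that label's sum $S$. This is zero if $V_\omega=\{0\}$. Otherwise, choose coordinates with $V_\omega=\mathbb R^k$ and $\Sigma_\omega$ the identity.

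The label occurs $n\sim\mathrm{Poisson}(\lambda)$ times, where $\lambda=p_\omega|Q|$. Its part of $Z_Q$ is $n-\lambda-\sum s$. Given $n\ge1$, write $S=nm+\sqrt n\,\xi$ with $\xi$ standard normal, and let $\varphi_n$ be the density of $S$. Then

$$\bar s:=\mathbb E\Big[\sum s\ \Big|\ n,S\Big]=\sqrt n\langle m,\xi\rangle+|\xi|^2-k.$$

The Poisson weights satisfy $\lambda\pi_{n-1}=n\pi_n$. Hence, for bounded $\phi$, we have $\mathbb E[\phi(S)(n-\lambda-\sum s)]=\mathbb E[\phi(S)U]$, where

$$U=\begin{cases}-\lambda,&n=0,\\ 1-\bar s,&n=1,\\ n(1-e^{\ell})-\bar s,&n\ge2,\end{cases}$$

and

$$\ell=\log\frac{\varphi_{n-1}(S)}{\varphi_n(S)}=\frac k2\log\frac n{n-1}-\frac{|\xi|^2+2\sqrt n\langle m,\xi\rangle+|m|^2}{2(n-1)}.$$

Maximizing over $\xi$ gives $\ell\le(k\log2+|m|^2)/2$. So $n|1-e^\ell+\ell|\le Cn\ell^2\le C(1+|\xi|^4)$. Also $-n\ell=\bar s+O(1+|\xi|^2)$.

Thus $|U|\le C(1+|\xi|^4)$ when $n\ge1$. The event $n=0$ contributes $\lambda^qe^{-\lambda}\le C$ to $\mathbb E|U|^q$. Hence $\|\mathbb E[U\mid S]\|_q\le C$, as required.

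*Step 2 (resampling).* Consider the dyadic subintervals of $(0,B]$ of length at least one. Put $D_Q=Z_Q-W_Q$ if $|Q|=1$. Otherwise put $D_Q=W_{Q_1}+W_{Q_2}-W_Q$, where $Q_1,Q_2$ are the halves of $Q$. Then

$$Z=W_{(0,B]}+\sum_QD_Q,\qquad\mathbb E[D_Q\mid S_Q]=0,\qquad\|D_Q\|_q\le C.$$

For each $Q$ separately and independently, redraw the points in $Q$ from their conditional law given $S_Q$. Call the resulting values $Y_Q'$ and $D_Q'$.

Given $S_Q$ and the points outside $Q$, the pairs $(Y,D_Q)$ and $(Y_Q',D_Q')$ are independent and identically distributed. Independence gives $\mathbb E[\phi(Y)D_Q']=0$. Symmetry gives $\mathbb E[\phi(Y)(D_Q-D_Q')\mathbb 1\{Y=Y_Q'\}]=0$. Therefore

$$\mathbb E[D_Q\mid Y]=\mathbb E\big[(D_Q-D_Q')\,\mathbb 1\{Y\ne Y_Q'\}\mid Y\big].$$

Let $K$ count the intervals with $Y_Q'\ne Y$. There are fewer than $2B$ intervals, so for every $q\ge4$,

$$\|\mathbb E[Z\mid Y]\|_2\le C+\|K\|_4\,\Big\|\max_Q|D_Q-D_Q'|\Big\|_4\le C+CB^{1/q}\|K\|_4.\tag{6}$$

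*Step 3 (few intervals matter).* Fix a coordinate $j$ and a dyadic level, and put $X(u)=\theta_j+(S_{(0,u]})_j$. Induction over the updates gives

$$Y_j=X(B)-\min\big(0,\min_uX(u)\big).$$

Let $b_Q$ be the minimum of $X$ on $Q$, let $b_Q'$ be that minimum after redrawing $Q$, and let $b_*=\min_Qb_Q$. Redrawing $Q$ changes neither $X(B)$ nor $X$ outside $Q$. So it changes $Y_j$ only if $Q$ is the unique interval attaining $b_*$, or if $b_Q'<b_*$.

Given all the sums at this level, the pairs $(b_Q,b_Q')$ are independent and each is exchangeable. Order the intervals by $\min(b_Q,b_Q')$, breaking ties by position. If at least $l$ intervals have $b_Q'<b_*$, then each of the first $l$ intervals has $b_Q'<b_Q$. Given the unordered pairs, this event has probability at most $2^{-l}$.

Summing over coordinates and levels gives $\|K\|_4\le C\log(2B)$. Take $q$ large in (6). ∎

We now return to the actual run. Let $J\sim\mathrm{Poisson}(B)$ be independent of it. This variable is used only in the analysis. Define

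$$Z_t=J-B-\sum_{k<J}s_{t+k},\qquad W_t=\mathbb E[Z_t\mid\theta_t,\theta_{t+J}],\qquad\eta_t=\mathbb E\sum_{k<J}|\sigma^{t+k}-\sigma^t|.$$

**Lemma A.6 (Actual block).** *For every $\varepsilon>0$, $\mathbb EW_t^2\le CB^{2\varepsilon}(1+B\eta_t)$.*

*Proof.* The law of $(\omega,g)$ is Lipschitz in $\sigma$ for total variation, because $m_\omega(\sigma)\in V_\omega$. At each step from time $t$ on, couple the actual draw maximally with a fresh draw at $\sigma^t$. Given $\theta_t$, the first $J$ of these frozen draws produce a pair $(Y^0,Z^0)$ distributed as in Lemma A.5.

Let $\mathcal D$ be the event that one of these $J$ couplings fails. Then $\Pr(\mathcal D)\le C\eta_t$. Off $\mathcal D$, we have $\theta_{t+J}=Y^0$ and

$$|Z_t-Z^0|\le C\sum_{k<J}|g_{t+k}|\,|\sigma^{t+k}-\sigma^t|.$$

The right side has expectation at most $C\eta_t$.

By the inequalities of Burkholder and Jensen, each $X\in\{Z_t,Z^0,W_t\}$ has $\|X\|_q\le C\sqrt B$ for every finite $q$. Put $L=B^{1/2+\varepsilon}$. Taking $q$ large gives

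$$\mathbb E\big[X^2\,\mathbb 1\{|X|>L\}\big]\le C.\tag{7}$$

Write $W_t\mathbb 1\{|W_t|\le L\}=\phi(\theta_t,\theta_{t+J})$ with $|\phi|\le L$, and denote its second moment by $w$. Put $\phi^0=\phi(\theta_t,Y^0)$. The coupling and (7) give

$$w=\mathbb E[\phi(\theta_t,\theta_{t+J})Z_t]\le\mathbb E[\phi^0Z^0]+CL^2\eta_t+C,\qquad\|\phi^0\|_2^2\le w+CL^2\eta_t.$$

Lemma A.5 gives $\mathbb E[\phi^0Z^0]\le CB^\varepsilon\|\phi^0\|_2$. Solving for $w$ yields $w\le C(B^{2\varepsilon}+L^2\eta_t)$. Finally, $\mathbb EW_t^2\le w+C$ by (7). ∎

### A.4 Proof of Theorem 4.2

Assume $T\ge2$ and fix a coordinate $j$. Let $f(\theta)=\theta_j$ and $a_n=\mathbb Ef(\theta_n)$. Let $B$ be the largest power of two not exceeding $T^{1/6}$. Put

$$X=f(\theta_{T+J}),\qquad\Delta=\mathbb E[a_{T+J+1}-a_{T+J}].$$

We estimate $\sum_{t<T}\mathbb E[XZ_t]$ in two ways.

*Step 1 (the two symmetries).* The identity $B\pi_{n-1}=n\pi_n$ for Poisson weights gives $\mathbb E[X(J-B)]=B\Delta$.

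Now condition on $J$ and fix $k<J$. As $t$ ranges over $0,\dots,T-1$, the index $t+k$ covers all but $J$ of the indices $0,\dots,T+J-1$. By Lemma A.2, the sum of $\mathbb E[Xs_u\mid J]$ over all these indices is $a_{T+J}$. By Lemma A.1, this sum and each omitted term are $O(\sqrt{T+J})$. Summing over $k<J$ gives

$$\sum_{t<T}\mathbb E[XZ_t]=TB\Delta+O(B^2\sqrt T).\tag{8}$$

*Step 2 (cancellation).* Given $J$ and the first $t+J$ iterations, $Z_t$ is determined and $X$ has mean $h_{T-t}(\theta_{t+J})$. Also $\mathbb E[Z_t\mid\theta_t]=0$. Therefore

$$\mathbb E[XZ_t]=\mathbb E[\zeta_tW_t],\qquad\zeta_t=h_{T-t}(\theta_{t+J})-h_{T-t+B}(\theta_t).$$

By (3), $\zeta_t$ is within $C|J-B|$ of $h_{T-t}(\theta_{t+J})-h_{T-t+J}(\theta_t)$. Given $J$, the latter is the increment from $t$ to $t+J$ of the Doob martingale of $X$. Each one-step increment belongs to at most $J$ of these blocks. Orthogonality and Lemma A.1 give

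$$\sum_{t<T}\mathbb E\zeta_t^2\le C\,\mathbb E[J(T+J)]+CTB\le CBT.$$

Lemma A.3 gives $\sum_{t<T}\eta_t\le CB^2\sqrt T\log T$. Since $B^3\le\sqrt T$, Lemma A.6 then gives $\sum_{t<T}\mathbb EW_t^2\le CB^{2\varepsilon}T\log T$. By Cauchy–Schwarz and (8),

$$|\Delta|\le CB^{-1/2+\varepsilon}\sqrt{\log T}+CB/\sqrt T\le CT^{-1/12+\varepsilon}.$$

*Step 3 (back to iteration $T$).* Clipping only increases regrets, so $\mathbb Er_j(\sigma^n)\le a_{n+1}-a_n$ for every $n$. Hence $\mathbb Er_j(\sigma^{T+J})\le\Delta$. Lemma A.4 gives

$$|\mathbb Er_j(\sigma^{T+J})-\mathbb Er_j(\sigma^T)|\le CB\log T/\sqrt T.$$

Thus $\mathbb Er_j(\sigma^T)\le CT^{-1/12+\varepsilon}$ for every $j$, and (2) completes the proof. ■

### A.5 Proof of Theorem 4.3

The run is now that of Theorem 4.3. Under (S1) and (S2), the law $\mu_\omega=\mathcal N(m_\omega,\Sigma_\omega)$ does not depend on $\sigma$, and $\Sigma_\omega$ is $\tau^2$ times a matrix fixed by the game. Each $\theta_t$ has a density.

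Let $\mathcal I_t$ be the mutual information between $g_t$ and $\theta_{t+1}$, conditional on $\omega_t$.

**Lemma A.7 (Entropy budget).** *Every information set keeps a positive regret at all times. For $n\ge2$, $\sum_{t<n}\mathcal I_t\le C\log n$.*

*Proof.* Put $\rho(\theta)=\prod_I\|\theta_I^+\|_1$. When $\rho(\theta)>0$,

$$\rho(\theta)\,p_\omega(\sigma(\theta))=c_\omega\prod_I\theta^+(I,\omega_I),$$

where $c_\omega$ is the probability of the chance outcomes. A step with label $\omega$ changes none of the coordinates $(I,\omega_I)$. By induction, $\rho(\theta_t)>0$ for all $t$, and

$$\rho(\theta_{t+1})\,p_{\omega_t}(\sigma^{t+1})=\rho(\theta_t)\,p_{\omega_t}(\sigma^t).\tag{9}$$

Write $\mathrm{Ent}$ for differential entropy and $H$ for Shannon entropy. Given $\omega_t$, the increment $g_t$ is independent of $\theta_t$. Hence

$$\begin{aligned}\mathcal I_t&=\mathrm{Ent}(\theta_{t+1}\mid\omega_t)-\mathrm{Ent}(\theta_t\mid\omega_t)\\&=\mathrm{Ent}(\theta_{t+1})-\mathrm{Ent}(\theta_t)+H(\omega_t\mid\theta_{t+1})-H(\omega_t\mid\theta_t).\end{aligned}$$

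Here $H(\omega_t\mid\theta_t)=-\mathbb E\log p_{\omega_t}(\sigma^t)$. Gibbs' inequality gives $H(\omega_t\mid\theta_{t+1})\le-\mathbb E\log p_{\omega_t}(\sigma^{t+1})$. With (9), we obtain

$$\mathcal I_t\le\mathcal E_{t+1}-\mathcal E_t,\qquad\mathcal E_t=\mathrm{Ent}(\theta_t)+\mathbb E\log\rho(\theta_t).$$

Both summands of $\mathcal E_t$ are finite at $t=0$, and each falls by at most $\log|\Omega|$ per step. For the second summand this follows from (9) and $p_{\omega_t}(\sigma^{t+1})\le1$. Both are at most $C\log n$ for $t\le n$, because $\mathbb E|\theta_t|^2\le Cn^2$. So all the terms above are finite, and telescoping proves the lemma. ∎

**Lemma A.8 (Approximate linearity).** *Let $|h|\le2M$ and $F=h(\theta_{t+1})-h(\theta_t)$. Then*

$$|\mathbb E[(1-s_t)F]|\le C\tau^{-4}e,\qquad e:=\sqrt{\mathcal I_t\,\mathbb EF^2}+M\mathcal I_t.$$

*Proof.* We bound the contribution of one label $\omega$ and drop it from the notation. Let $\nu$ be the sub-probability density of $\theta_t$ on the event $\omega_t=\omega$, and put $\nu_v=\nu(\cdot-v)$.

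*Step 1 (shifts barely change $\nu$).* This label contributes $\int\mathrm{KL}(\nu_g\,\|\,\nu*\mu)\,\mu(dg)$ to $\mathcal I_t$. The KL divergence dominates the squared $L^2$ distance between square roots. Let $\psi$ be the unitary Fourier transform of $\sqrt\nu$. The triangle inequality and Plancherel's theorem give

$$4\mathcal I_t\ge\iint\|\sqrt{\nu_g}-\sqrt{\nu_{g'}}\|_2^2\,\mu(dg)\,\mu(dg')=2\int|\psi(\xi)|^2\big(1-e^{-\xi^\top\Sigma\xi}\big)\,d\xi.$$

For $v\in V$, we have $\langle\xi,v\rangle^2\le C\tau^{-2}|v|^2\,\xi^\top\Sigma\xi$. Hence $|e^{i\langle\xi,v\rangle}-1|^2\le C\tau^{-2}(1+|v|^2)(1-e^{-\xi^\top\Sigma\xi})$, and so

$$\delta(v)^2:=\|\sqrt{\nu_v}-\sqrt\nu\|_2^2\le C\tau^{-2}(1+|v|^2)\,\mathcal I_t.\tag{10}$$

*Step 2 (the mean effect is almost additive).* For $g,v\in V$, define $\bar F(g)=\int\nu(\theta)[h(\theta+g)-h(\theta)]\,d\theta$ and

$$D(g,v)=\bar F(g+v)-\bar F(g)-\bar F(v)=\int(\nu_v-\nu)(\theta)\,[h(\theta+g)-h(\theta)]\,d\theta.$$

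Pointwise, $|\nu_v-\nu|\le2\sqrt\nu\,|\sqrt{\nu_v}-\sqrt\nu|+(\sqrt{\nu_v}-\sqrt\nu)^2$. Cauchy–Schwarz and (10) give

$$\|D(\cdot,v)\|_{L^2(\mu)}\le2\delta(v)\sqrt{\mathbb EF^2}+4M\delta(v)^2\le C\tau^{-2}(1+|v|^2)\,e.$$

*Step 3 (it is almost linear).* The function $\Phi(v)=\int\bar F(g+v)\,\mu(dg)$ is smooth on $V$. Differentiating the Gaussian density gives

$$\Phi(v)-\Phi(0)-\bar F(v)=\int D(g,v)\,\mu(dg),\qquad\nabla\Phi(v)-\nabla\Phi(0)=\int D(g,v)\,\Sigma^\dagger(g-m)\,\mu(dg).$$

The vector $\Sigma^\dagger(g-m)$ has $L^2(\mu)$ norm at most $C/\tau$. Integrating the gradient from $0$ to $v$ yields

$$|\bar F(v)-\langle\nabla\Phi(0),v\rangle|\le C\tau^{-3}(1+|v|^3)\,e.$$

The label's contribution to $\mathbb E[(1-s_t)F]$ is $\int(1-s)\bar F\,d\mu$. Its linear part vanishes by (5), and $\|1-s\|_{L^2(\mu)}\le C/\tau$. This proves the lemma. ∎

We now prove the theorem. Let $A$ be player 1's normal-form payoff matrix and $v^*$ its value. By strict complementarity (Goldman & Tucker, 1956), there is an optimal mixed pair $(y^*,z^*)$ whose supports $E_1,E_2$ are exactly the pure best responses to $z^*$ and $y^*$. Let $x^*$ be its realization weights, and put $\mathcal J=\{j:x_j^*>0\}$ and $n=T+1$.

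*Step 1 (regrets in $\mathcal J$ are small).* By (1), every profile $\sigma$ satisfies

$$\langle x^*,r(\sigma)\rangle=u_1(y^*,\sigma_2)-u_1(\sigma_1,z^*)\ge0.\tag{11}$$

So $\langle x^*,\theta_t\rangle$ dominates a mean-zero martingale with sub-Gaussian increments. Combine this lower bound with the upper bound of Lemma A.1. For $M=C\sqrt{n\log n}$ with $C$ large, the following holds outside an event of probability $O(n^{-2})$:

$$|\theta_{T,j}|\le M\quad\text{and}\quad|\theta_{T+1,j}|\le M\qquad\text{for all }j\in\mathcal J.\tag{12}$$

*Step 2 (their expected increments are small).* Fix $j\in\mathcal J$. Let $\chi$ be an odd $C^1$ function with $0\le\chi'\le1$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $f(\theta)=M\chi(\theta_j/M)$ and

$$F_t=h_{n-1-t}(\theta_{t+1})-h_{n-1-t}(\theta_t).$$

Time homogeneity gives $\mathbb EF_t=\Delta:=\mathbb E[f(\theta_{T+1})-f(\theta_T)]$ for every $t<n$. By (5), $\mathbb E[s_tF_t]=\mathbb E[s_tf(\theta_n)]$, and by Lemma A.2 these terms sum to $O(M)$. Hence

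$$n\Delta=O(M)+\sum_{t<n}\mathbb E[(1-s_t)F_t].$$

By (3), $F_t$ is within $C$ of an increment of the Doob martingale of $f(\theta_n)$. Therefore $\sum_t\mathbb EF_t^2\le CM^2$. Lemmas A.7 and A.8 and Cauchy–Schwarz now give $n|\Delta|\le C\tau^{-4}M\log n$.

By (12), $|\Delta-\mathbb Eg_{T,j}|\le C/n$. Thus

$$|\mathbb Er_j(\sigma^T)|\le\epsilon:=C\tau^{-4}\,T^{-1/2}\log^{3/2}T\qquad\text{for all }j\in\mathcal J.\tag{13}$$

*Step 3 (conversion).* Let $y,z$ be the marginal laws of pure strategies drawn from $\sigma^T$. They have the realization weights of $\mathbb E\sigma^T$. Put $w=\mathbb Eu_1(\sigma^T)$.

Strategies in $E_1$ and $E_2$ have realization weights supported in $\mathcal J$. So (1) and (13) give

$$(Az)_a=w+O(\epsilon)\quad(a\in E_1),\qquad(y^\top A)_b=w+O(\epsilon)\quad(b\in E_2).$$

In particular, $y^{*\top}Az$ and $y^\top Az^*$ both equal $w+O(\epsilon)$. Strict complementarity gives

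$$y^{*\top}Az\ge v^*+c\,z(E_2^c),\qquad y^\top Az^*\le v^*-c\,y(E_1^c).$$

Hence $w=v^*+O(\epsilon)$, and $y,z$ put mass $O(\epsilon)$ outside $E_1,E_2$.

Let $\mathcal L$ be the polytope of mixed pairs supported on $E_1,E_2$ with $(Az)_a=v^*=(y^\top A)_b$ for all $a\in E_1$ and $b\in E_2$. It contains $(y^*,z^*)$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints (Hoffman, 1952). So our pair $(y,z)$ is within $O(\epsilon)$ of $\mathcal L$.

A short enough move from $(y^*,z^*)$ toward any point of $\mathcal L$ remains an equilibrium, because the strategies outside $E_1,E_2$ are strictly worse responses. The realization weights of that point therefore lie in the affine hull of the equilibrium set. By (A-aff), every point of $\mathcal L$ is an equilibrium. NashConv is Lipschitz, so $\mathrm{expl}(\mathbb E\sigma^T)=O(\epsilon)$. ■

## B Additional Material

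### B.1 Checking the hypotheses

**The samplers.** In each case the label records all discrete draws of one iteration, so $p_\omega$ is polynomial in $\sigma$. The underlying estimators are unbiased, and the added noise preserves their means.

For (S1), the increment is linear in the payoff readings. By perfect recall, a traversal meets each of the traverser's information sets at most once. Any prescribed increments at the visited pairs $(I,a)$ with $a\ne\omega_I$ can be produced by assigning node values from the root downward. So $V_\omega$ is the span of those coordinates, and it contains $m_\omega$.

For (S2), $\Sigma_\omega=\tau^2m_\omega m_\omega^\top$, so $V_\omega$ is the span of $m_\omega$.

For (S3), $V_\omega$ is the span of the visited coordinates. The mean $m_\omega(\sigma)$ is polynomial under ES. Under OS it is rational, with denominators bounded below by the exploration.

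**Condition (A-aff).** The condition is immediate for a unique equilibrium. If a fully mixed equilibrium exists, then a strategy is optimal exactly when every pure reply to it earns the value of the game, and these are linear equations.

In Kuhn poker, the second player's optimal strategy is unique. The first player's optimal strategies form a segment, on which the lowest card bets with probability $\alpha$ and the highest with probability $3\alpha$, for $0\le\alpha\le1/3$ (Kuhn, 1950). Extending the segment past either end leaves the strategy polytope.

### B.2 Proof of Proposition 5.1

The profiles that give some action probability zero form a compact set containing no equilibrium. NashConv is therefore at least some $c_0>0$ on this set.

The equilibrium is fully mixed, so $x^*>0$ and (11) holds with equality. Hence $X_t=\sum_{k<t}\langle x^*,g_k\rangle$ is a martingale. With probability bounded below, $V_{\omega_t}$ is a nonzero coordinate subspace. The conditional variances of the increments are thus bounded below, and their fourth moments are bounded above.

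Given the past, $X_{t+n}-X_t$ has mean zero, second moment at least $cn$ and fourth moment at most $Cn^2$. By Hölder's inequality, its negative part has mean at least $c\sqrt n$. The Paley–Zygmund inequality then gives

$$\Pr\big(X_{t+n}-X_t\le-c\sqrt n\ \big|\ \text{past}\big)\ge c.\tag{14}$$

Under RM, (14) shows that $\langle x^*,\theta_T\rangle<0$ with probability at least $c/2$ for all large $T$. On this event some regret is negative. By Lemma A.7, its information set also has a positive regret, so that action has probability zero. Hence $\mathbb E\,\mathrm{expl}(\sigma^T)\ge cc_0/2$.

Under RM⁺, (14) and Lévy's zero-one law give $\inf_tX_t=-\infty$ almost surely. Since $\langle x^*,\theta_t\rangle\ge0$, clipping occurs infinitely often at some information set $I$. Each visit with $\theta_I=0$ makes $\theta_I$ nonzero with probability at least $c$. It then stays nonzero, because the sampled action's regret never changes. Every later clip leaves an action with probability zero, so $\limsup_T\mathrm{expl}(\sigma^T)\ge c_0$ almost surely. ■
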